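\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\def\Hcal{\mathcal{H}}
\def\Tcal{\mathcal{T}}
\def\OPT{\mathrm{OPT}}
\def\rs{\rho^{*}}

\title{A Critical Error Rate for the Tractability of\\
Fair Classification under Generalized Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One way to control individual fairness is to minimize empirical error over randomized
classifiers while bounding the expected generalized entropy (GE) of individuals' benefits.
We ask when this problem reduces to cost-sensitive classification.
The answer is given by an explicit critical error rate $\rs$, which depends on the order
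of the index and on the offset in the benefit function.
Suppose the learner must match the best fair mixture of hypotheses with error at most $\rho$
on $n$ examples.
For $\rho\le\rs$, doing so exactly takes $\Theta(n^{2/3})$ cost-sensitive calls.
For $\rho>\rs$, the best accuracy attainable with subexponentially many calls is
$\Theta((\rho-\rs)^4)$.
For non-constant monotone classifiers, the problem passes from polynomial time to NP-hardness
at the same point.
The index originally used to measure algorithmic unfairness has $\rs=1/5$, and the mean log
deviation is the only index of non-negative order that is tractable for every offset and every
error rate.
A constraint on the between-group term of GE is intractable for all parameters.
\end{abstract}

\section{Introduction}

Generalized entropy (GE) indices $I_\alpha$ measure income inequality \citep{Shorrocks80}.
\citet{Speicher18} turned them into a measure of individual unfairness by giving each person
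a benefit that is high for a false positive and low for a false negative.
\citet{Jin22} made GE a training constraint.
Their problem, FERM-GE, asks for the most accurate distribution over hypotheses whose expected
GE is at most $\gamma$.
Benefits have the form $a(h(\bm x)-y)+c$, and the order $\alpha$ and the ratio $r=c/a$ are left
to the designer.

The algorithm of \citet{Jin22} assumes an oracle that minimizes error plus a multiple of GE.
This objective is not a sum over examples, and their experiments implement the oracle by
listing 201 threshold rules.
For richer classes, the usual primitive in fair learning is a cost-sensitive learner, which
minimizes a weighted number of mistakes.
This leads to our question:
\emph{for which $\alpha$ and $r$ is a cost-sensitive learner enough to solve FERM-GE?}
Since GE is a smooth function of only two statistics, one might expect the answer to be the
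same for all parameters. We find a sharp transition instead.

The closest positive results are reductions for linear fairness constraints \citep{Agarwal18},
for convex and ratio-of-linear functions of the confusion matrix \citep{Narasimhan22}, and for
arbitrary Lipschitz functions of a few group losses \citep{Alabi18}.
They evaluate the function at the \emph{average} confusion matrix of a randomized classifier.
FERM-GE averages the \emph{values} of the function, so it measures the inequality caused by the
hypothesis that is actually drawn. Those reductions do not cover it.

The closest techniques come from nonlinear discrete optimization.
\citet{Berstein08} minimize a quasi-concave function of a few linear forms by listing the
vertices of a projected polytope.
Our algorithm does the same, using the planar search of \citet{Eisner76}.
What is new is its guarantee, which holds up to the exact threshold even when the Lagrangian
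is not quasi-concave on the polytope.
\citet{Lee09,Lee10} prove oracle lower bounds for specially constructed objectives by hiding a
good solution among symmetric decoys; their bound for approximation in two dimensions is
$2^{\Omega(\sqrt n)}$.
We use this idea to obtain $2^{\Omega(n)}$ for GE itself, at constant additive error.

Our contributions are the following.
(i) We give the critical error rate $\rs$ in closed form.
(ii) Up to $\rs$, we show that the oracle complexity of FERM-GE is $\Theta(n^{2/3})$.
(iii) Above $\rs$, we determine the accuracy attainable by efficient reductions up to a constant
factor, and we prove NP-hardness for a class that has a polynomial-time cost-sensitive learner.
(iv) We show that the tractable range disappears if randomization is forbidden, or if group
fairness receives any extra weight.

\section{Problem Formulation}\label{sec:formulation}

\subsection{GE of a Classifier}

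Let $S=\{(\bm x_i,y_i)\}_{i=1}^n$ be a sample containing both labels $0$ and $1$, and let $\Hcal$
be a class of binary hypotheses. We identify hypotheses that agree on $S$.
The empirical error of $h$ is $R_S(h)$.
With $b_i=a(h(\bm x_i)-y_i)+c$ and $\bar b=\frac1n\sum_i b_i$, the GE of $h$ is
\[
I_\alpha(h)=\frac1n\sum_{i=1}^n f_\alpha\Big(\frac{b_i}{\bar b}\Big),
\qquad
f_\alpha(x)=\begin{cases}
-\ln x & \alpha=0,\\
x\ln x & \alpha=1,\\
\dfrac{x^\alpha-1}{\alpha(\alpha-1)} & \text{otherwise.}
\end{cases}
\]
By scale invariance we may take the benefits to be $r-1$, $r$ and $r+1$.
Throughout, either $\alpha\ge0$ and $r>1$, as in \citet{Jin22}, or $\alpha>0$ and $r=1$.
The latter case includes the choice $(\alpha,r)=(2,1)$ of \citet{Speicher18}.

Let $p$ and $q$ be the fractions of the sample that are false positives and false negatives.
Put $e=p+q$, $m=p-q$ and $z(h)=(e,m)$.
Then $e$ is the error, $\mu=r+m$ is the mean benefit, and $I_\alpha(h)=I(z(h))$ for a function $I$ on
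\[
\Tcal=\{(e,m): |m|\le e\le 1,\ r+m>0\}.
\]
GE is also expressed through accuracy and mean benefit by \citet{Murgai23}.

\subsection{FERM-GE with a Cost-Sensitive Oracle}

For a distribution $D$ on $\Hcal$, let $R_S(D)=\sum_hD_hR_S(h)$ and
$I_\alpha(D)=\sum_hD_hI_\alpha(h)$. The randomized FERM-GE problem is
\begin{equation}\label{eq:ferm}
\min_{D}\ R_S(D)\quad\text{subject to}\quad I_\alpha(D)\le\gamma .
\end{equation}
Its Lagrangian, without the constant term, is $L_\lambda(e,m)=e+\lambda I(e,m)$.

\begin{definition}
For $\rho\in(0,1]$, let $\OPT_\rho$ be the value of \eqref{eq:ferm} when $D$ may use only
hypotheses with error at most $\rho$. We consider instances for which this restricted problem
is feasible. A \emph{$(\rho,\varepsilon)$-solution} is any distribution $D$ on $\Hcal$ with
$R_S(D)\le\OPT_\rho+\varepsilon$ and $I_\alpha(D)\le\gamma+\varepsilon$.
\end{definition}

The parameter $\rho$ restricts only the benchmark, and $\rho=1$ gives \eqref{eq:ferm} itself.

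A \emph{cost-sensitive oracle} receives any $\bm w\in\mathbb R^n$ and returns some $h\in\Hcal$
minimizing $\sum_{i:h(\bm x_i)\ne y_i}w_i$.
A reduction knows $S$ and $\gamma$, accesses $\Hcal$ only through the oracle, and outputs a
weighted list of members of $\Hcal$.
We say that a task \emph{needs} $Q$ calls if every randomized reduction that succeeds with
probability at least $2/3$, for every instance and every valid oracle, makes at least $Q$ calls
in the worst case. Asymptotic notation in $n$ treats $\alpha$, $r$ and $\rho$ as fixed.

\begin{example}\label{ex}
Let $\alpha=2$ and $r=1$, so that $I=(e-m^2)/(2(1+m)^2)$.
On 100 loan applicants, suppose that $h_-,h_0,h_+$ have false positive and false negative counts
$(22,22)$, $(33,12)$ and $(44,2)$.
Their GE values are about $0.220$, $0.139$ and $0.070$.
The even mixture of $h_-$ and $h_+$ has the same error as $h_0$, but its GE is about $0.145$.
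So $h_0$ is the unique optimum at $\gamma=I_2(h_0)$.
Yet no pair of prices for the two kinds of mistakes makes $h_0$ cheaper than both of the others.
\end{example}

\section{The Critical Error Rate}

\begin{definition}\label{def:rho}
Let
\[
k=\frac{f_\alpha(r+1)+f_\alpha(r-1)}2-f_\alpha(r),\qquad
s=\frac{(r+1)^\alpha-(r-1)^\alpha}2,\qquad
g=\frac{2rs-(\alpha+1)r^\alpha}{\alpha-1},
\]
where $g$ is defined by continuity at $\alpha=1$.
The \emph{critical error rate} is $\rs=1$ for $\alpha=0$, and
\[
\rs=\min\Big\{1,\ \frac{g}{s+\alpha(\alpha+1)k}\Big\}\qquad\text{for }\alpha>0.
\]
\end{definition}

Up to this error rate, GE is concave along every exchange of false negatives for false positives
that keeps the error fixed. For $\alpha=2$ the formula reads $\rs=\min\{1,\,r^2/(2r+3)\}$.

\begin{theorem}\label{thm:rho}
We always have $\rs>0$.
For each $\alpha>0$ there is $r^*(\alpha)\in(1,\infty)$ such that $\rs=1$ if and only if
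$r\ge r^*(\alpha)$.
\end{theorem}

The proof is in Appendix~\ref{app:basic}.
For example, $r^*(\frac12)=\frac54$, $r^*(1)\approx1.796$, $r^*(2)=3$ and $r^*(3)=2+\sqrt5$.
Table~\ref{tab} shows that the settings used in the literature fall on both sides of $r^*(\alpha)$.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
 & $r=1$ & $r=1.6$ & $r=1.8$ & $r=2$ & $r=3$\\
\midrule
$\alpha=0$ (mean log deviation) & -- & 1 & 1 & 1 & 1\\
$\alpha=1$ (Theil index) & 0.162 & 0.813 & 1 & 1 & 1\\
$\alpha=2$ & 0.200 & 0.413 & 0.491 & 0.571 & 1\\
\bottomrule
\end{tabular}
\caption{Values of $\rs$. The main experiments of \citet{Jin22} use $r\in\{1.6,1.8,2\}$.}
\label{tab}
\end{table}

\section{Solving FERM-GE}

Let $P\subset[0,n]^2$ be the convex hull of the count vectors $(np,nq)$ of all $h\in\Hcal$.
For $\bm u\in\mathbb Z^2$, let $\textsc{Min}(\bm u)$ be the oracle call whose prices for a false
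positive and a false negative are the two entries of $(n+1)^2\bm u+(1,n+1)$.
The second summand only breaks ties.
Algorithm~\ref{alg} finds the vertices of $P$ and optimizes over them.

\begin{algorithm}[ht]
\caption{Vertex algorithm for randomized FERM-GE}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} the sample $S$, the bound $\gamma$, and a cost-sensitive oracle.
\STATE Set $\Hcal'=\{\textsc{Min}((1,n+1)),\ \textsc{Min}(-(1,n+1))\}$.
\STATE Let $P'$ denote the convex hull of the count vectors of $\Hcal'$ (a segment has two sides).
\WHILE{$P'$ has an unconfirmed side}
\STATE Call $h=\textsc{Min}(\bm u)$, where $\bm u$ is an integer inner normal of that side.
\STATE If $h$ lies strictly beyond the side, add $h$ to $\Hcal'$. Otherwise confirm the side.
\ENDWHILE
\STATE {\bfseries Output:} a basic optimal solution $\bar D$ of the linear program
\eqref{eq:ferm} over $\Hcal'$.
\end{algorithmic}
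\end{algorithm}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg} makes $O(n^{2/3})$ oracle calls.
Its output $\bar D$ mixes at most two hypotheses and satisfies, for every $\rho$ with a feasible
benchmark,
\[
I_\alpha(\bar D)\le\gamma,\qquad R_S(\bar D)\le\OPT_\rho+C\max\{0,\rho-\rs\}^4,
\]
where $C$ depends only on $\alpha$ and $r$.
In particular, it solves \eqref{eq:ferm} exactly if $\alpha=0$ or $r\ge r^*(\alpha)$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}.
Its main difficulty is that the vertices of $P$ may have error well above $\rs$, where
$L_\lambda$ curves the wrong way.
We show that this curvature is too weak to affect a benchmark with error at most $\rs$.

The queries do not depend on $\gamma$, $\alpha$ or $r$, so one run serves the whole trade-off
curve and every index. Their number cannot be improved, even by weighting examples individually.

\begin{theorem}\label{thm:exact}
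For all $\alpha$, $r$ and $\rho>0$, finding a $(\rho,0)$-solution needs $\Omega(n^{2/3})$ calls.
\end{theorem}

The proofs of this and the other oracle lower bounds are in Appendix~\ref{app:lower}.

\section{Intractability}

\subsection{Above the Critical Error Rate}

Both the threshold and the fourth power in Theorem~\ref{thm:upper} are optimal.

\begin{theorem}\label{thm:exp}
There is $\kappa>0$, depending only on $\alpha$ and $r$, such that for every $\rho\in(\rs,1]$,
finding a $\big(\rho,\kappa(\rho-\rs)^4\big)$-solution needs $2^{\Omega(n)}$ calls.
\end{theorem}

Taking $\rho=1$ answers our question:
\emph{FERM-GE reduces efficiently to cost-sensitive classification if and only if $\alpha=0$ or
$r\ge r^*(\alpha)$.}
The proofs give the same criterion for simulating the oracle assumed by \citet{Jin22}.

The transition also occurs for an explicit class.
For monotone classifiers on $\{0,1\}^\nu$, cost-sensitive classification is a minimum cut problem
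\citep{Picard76}.
In the next theorem, proved in Appendix~\ref{app:np}, the input consists of $\nu$, $S$, and
rational numbers $\gamma$ and $\varepsilon>0$ written in binary.

\begin{theorem}\label{thm:np}
Fix $\rho$ and rational $\alpha,r$. Let $\Hcal$ be the class of non-constant monotone functions
$\{0,1\}^\nu\to\{0,1\}$.
If $\rho\le\rs$, a $(\rho,\varepsilon)$-solution can be found in polynomial time.
If $\rho>\rs$, finding one is NP-hard, even for $\varepsilon=n^{-3}$.
When $\rs<1/2$, both statements also hold for the class of all monotone functions.
\end{theorem}

\subsection{Individual Fairness $I_\alpha$ vs.\ Group Fairness $V$}

For groups with sizes $n_j$ and mean benefits $\bar b_j$, the between-group term of GE is
$V(h)=\sum_j\frac{n_j}{n}f_\alpha(\bar b_j/\bar b)$.
\citet{Jin22} observe that tightening the bound on $I_\alpha$ can increase $V$.
A natural remedy is to give $V$ extra weight in the constraint.
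However small that weight is, it removes the tractable range.
So does asking for a single hypothesis.

\begin{theorem}\label{thm:variants}
Fix any $\alpha$, $r$ and $\rho>0$. For each of the following variants of \eqref{eq:ferm} there is
$\varepsilon>0$ such that finding a $(\rho,\varepsilon)$-solution needs $2^{\Omega(n)}$ calls.
\begin{enumerate}
\item[(a)] $I_\alpha(h)$ is replaced by $V(h)+\zeta I_\alpha(h)$ for a fixed $\zeta\ge0$.
Here there are two groups of equal size, and $n$ is a multiple of $4$.
\item[(b)] The output and the benchmark are single hypotheses.
\end{enumerate}
\end{theorem}

\section{Summary}

The order of the index and the offset in the benefit function decide whether FERM-GE can be
solved with a cost-sensitive learner.
Against hypotheses with error at most $\rs$, it takes $\Theta(n^{2/3})$ calls.
Above $\rs$, efficient reductions lose $\Theta((\rho-\rs)^4)$ in the worst case, which is small
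near the threshold.
A designer who uses $\alpha=0$ or $r\ge r^*(\alpha)$ avoids the loss altogether.
Our results concern the empirical problem, exact oracles, and mixtures of members of $\Hcal$.
The classes in the oracle lower bounds have VC dimension linear in $n$.

\appendix

\section{Basic Identities and Proof of Theorem~\ref{thm:rho}}\label{app:basic}

Unless stated otherwise, $C$ and $\kappa$ denote positive constants that depend only on $\alpha$
and $r$ and may change from line to line. Subscripts $e,m,p,q$ on $I$ denote partial derivatives.

Strict convexity of $f_\alpha$ gives $k>0$, and $s>0$ when $\alpha>0$.
The mean of $b_i^\alpha$ is
\[
N(e,m)=r^\alpha+sm+\alpha(\alpha-1)ke,
\]
which is positive on $\Tcal$, and $I=(N\mu^{-\alpha}-1)/(\alpha(\alpha-1))$.
This formula defines $I$ on the whole half-plane $\mu>0$.
Its singularities at $\alpha=0,1$ are removable, so the following identities extend to those
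orders by continuity. Differentiation gives
\begin{gather}
I_e=k\mu^{-\alpha},\qquad I_{mm}=\mu^{-\alpha-2}G,\qquad
I_{mm}+\frac{2\alpha}{\mu}I_m=-\mu^{-\alpha-2}N,\label{eq:der}\\
G(e,m):=\frac{(\alpha+1)N-2s\mu}{\alpha-1}=-g+sm+\alpha(\alpha+1)ke.\label{eq:G}
\end{gather}
Thus $G$ is non-decreasing in both arguments.
At $z_*=(\rs,\rs)$ we have $G(z_*)\le0$, with equality if $\rs<1$.

Fix $z_0\in\Tcal$, with mean benefit $\mu_0$, and let
\[
\Phi(z)=\mu^\alpha\big(I(z)-I(z_0)\big)
=\frac{N(z)-N(z_0)(\mu/\mu_0)^\alpha}{\alpha(\alpha-1)}.
\]
The only non-zero second derivative of $\Phi$ is
$\Phi_{mm}=-N(z_0)\mu_0^{-\alpha}\mu^{\alpha-2}<0$.
For $z_1$ in the half-plane and $d=m_1-m_0$, Taylor's formula therefore gives
\begin{equation}\label{eq:taylor}
\mu_1^\alpha\big(I(z_1)-I(z_0)\big)=\mu_0^\alpha\,\nabla I(z_0)\cdot(z_1-z_0)
-\frac{N(z_0)}{\mu_0^\alpha}\,d^2\int_0^1(1-t)(\mu_0+td)^{\alpha-2}\,dt .
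\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rho}]
Let $\alpha>0$ and $\ell(x)=(x^{\alpha-1}-1)/(\alpha-1)$, with $\ell=\ln$ for $\alpha=1$.
The function $\ell$ is strictly increasing and $\ell(1)=0$. Integration shows that
\[
g=r^\alpha\Big[1+\alpha\int_{-1}^1\ell\Big(1+\frac tr\Big)dt\Big],\qquad
G(1,1)=-(r+1)^\alpha\Big[1+\alpha\int_0^2\ell\Big(1-\frac t{r+1}\Big)dt\Big].
\]
If $\alpha\ge2$, then $\ell$ is convex and the first bracket is at least $1$.
If $\alpha<2$, then $\ell$ is concave, so $\ell(1+x)+\ell(1-x)$ decreases on $[0,1)$.
The first bracket is then at least its value at $r=1$, namely $(2^\alpha-\alpha-1)/(\alpha-1)$.
This is positive, because the numerator is strictly convex in $\alpha$ with zeros at $0$ and $1$;
its limit at $\alpha=1$ is $2\ln2-1$. Hence $\rs>0$.

Next, $\rs=1$ if and only if $G(1,1)\le0$.
The second bracket is continuous and strictly increasing in $r$.
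It equals $-1$ at $r=1$ and tends to $1$ as $r\to\infty$. Its zero is $r^*(\alpha)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Hypotheses without False Negatives}

\begin{lemma}\label{lem:edge}
Suppose $\rs<1$, and let $\psi(t)=I(t,t)$. For $0<x\le1-\rs$,
\[
B_*(x):=\psi(\rs+x)-\psi(\rs)-\psi'(\rs)x\ \le\ -\kappa x^2 .
\]
\end{lemma}

\begin{proof}
Here $\alpha>0$. Assume first that $\alpha\ne1$. Put $\mu_*=r+\rs$, $N_*=N(z_*)$ and
\[
y=1+\frac{x}{\mu_*},\qquad v=\tfrac12\ln y,\qquad \bar v=\tfrac12\ln\Big(1+\frac1r\Big)\ge v .
\]
Let $A_+=(r+1)^\alpha-r^\alpha$, $A_-=r^\alpha-(r-1)^\alpha$ and $\tau=(A_+-A_-)/(A_++A_-)$.
The function $N(t,t)$ has slope $A_+=s(1+\tau)$, and $G(z_*)=0$ says that
$(\alpha+1)N_*=2s\mu_*$. So $N_1=N(\rs+x,\rs+x)$ satisfies
\[
N_1/N_*=1+\tfrac12(\alpha+1)(1+\tau)(y-1).
\]
Using $1/(1-y^{-\alpha})=(\coth\alpha v+1)/2$ and $1/(y-1)=(\coth v-1)/2$, we obtain
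\begin{align}
B_*(x)&=\frac{N_*\mu_*^{-\alpha}}{\alpha(\alpha-1)}
\Big[\alpha(y-1)-(1-y^{-\alpha})\frac{N_1}{N_*}\Big]\nonumber\\
&=\frac{N_*(y-1)(1-y^{-\alpha})}{2\alpha\mu_*^\alpha}
\Big[\frac{\alpha\coth\alpha v-\coth v}{\alpha-1}-\frac{(\alpha+1)\tau}{\alpha-1}\Big].
\label{eq:edge}
\end{align}

The first term in the last bracket is the difference quotient of $t\coth t$ between $v$ and
$\alpha v$. Since $\tanh t\le t$, we have $(t\coth t)'=\coth t-t/\sinh^2t\le\tanh t$.
So this term is at most $\tanh(\max\{1,\alpha\}\bar v)$.

For the second term, write $A_+=\alpha\int_{r-1}^r(t+1)^{\alpha-1}dt$ and
$A_-=\alpha\int_{r-1}^rt^{\alpha-1}dt$.
On this range $t+1\ge t\exp(2\bar v)$.
If $\alpha>1$, it follows that $A_+/A_-\ge\exp(2(\alpha-1)\bar v)$, that is,
$\tau\ge\tanh((\alpha-1)\bar v)$. If $\alpha<1$, these two inequalities are reversed.
In both cases, since $\tanh(t)/t$ decreases for $t>0$,
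\[
\frac{\tau}{\alpha-1}\ge\frac{\tanh(|\alpha-1|\bar v)}{|\alpha-1|}
\ge\frac{\tanh((\alpha+1)\bar v)}{\alpha+1}.
\]
Substituting into \eqref{eq:edge} gives
\[
B_*(x)\le-\frac{N_*(y-1)(1-y^{-\alpha})}{2\alpha\mu_*^\alpha}
\Big[\tanh\big((\alpha+1)\bar v\big)-\tanh\big(\max\{1,\alpha\}\bar v\big)\Big].
\]
Both sides, and $\rs$, are continuous in $\alpha$, so this also holds for $\alpha=1$.
The bracket is a positive constant, and $(y-1)(1-y^{-\alpha})\ge\kappa x^2$ because $1<y\le2$.
\end{proof}

\subsection{Linearizing the Lagrangian}

\begin{lemma}\label{lem:tangent}
There is $\delta_0>0$, depending only on $\alpha$ and $r$, with the following property.
Let $0\le\delta\le\delta_0$, $\lambda\ge0$, and $z_0,z_1\in\Tcal$ with $e_0\le\rs+\delta$.
If $\nabla L_\lambda(z_0)\cdot(z_1-z_0)\le0$, then
$L_\lambda(z_1)\le L_\lambda(z_0)+C\delta^4$.
\end{lemma}

\begin{proof}
If $\rs=1$, we may take $\delta=0$.
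If $\rs<1$, we require $\delta_0\le(1-\rs)/2$.
Then $\mu_0\ge1-e_0$ and $N(z_0)\ge(1-e_0)r^\alpha$ are bounded away from zero.

Put $d=m_1-m_0$ and
\[
B(e)=I(e,m_1)-I(z_0)-\nabla I(z_0)\cdot\big((e,m_1)-z_0\big),
\]
which is affine in $e$.
Increase $e_1$ until $\nabla L_\lambda(z_0)\cdot(z_1-z_0)=0$.
This can only increase $L_\lambda(z_1)$.
The point $z_1$ may leave $\Tcal$, but we still have $m_1\le\min\{1,e_1\}$.
Now $L_\lambda(z_1)-L_\lambda(z_0)=\lambda B(e_1)$.
We distinguish two cases, using a constant $K\ge2$ that is fixed in the first.

\medskip\noindent
\emph{Case i) $x:=m_1-\rs>K\delta$.}
Then $\rs<1$ and $\alpha>0$. Since $m_0\le\rs+\delta$, we have $d\ge x/2>0$.
Write $I(e,m)=\phi(m)+(e-\rs)\omega(m)$, where $\phi(m)=I(\rs,m)$ and
$\omega(m)=k(r+m)^{-\alpha}$. Then
\[
B(e_1)=U(m_0)+(e_1-\rs)\big(\omega(m_1)-\omega(m_0)\big)-(e_0-\rs)\omega'(m_0)d,
\]
where $U(m)=\phi(m_1)-\phi(m)-\phi'(m)(m_1-m)$.

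We bound the three terms.
We have $U'(m)=-\phi''(m)(m_1-m)$, and $\phi''(m)$ has the sign of $m-\rs$ by \eqref{eq:der} and
\eqref{eq:G}. So $U(m_0)\le U(\rs)$.
The second term is at most $x(\omega(m_1)-\omega(m_0))$, because $\omega$ decreases and
$e_1-\rs\ge x$.
The third term is at most $C\delta d$.

The same decomposition, applied to $z_*$ and $(m_1,m_1)$, gives
$B_*(x)=U(\rs)+x(\omega(m_1)-\omega(\rs))$. Hence
\[
B(e_1)\le B_*(x)+x\big(\omega(\rs)-\omega(m_0)\big)+C\delta d .
\]
Between $m_0$ and $\rs$ we have $-C\le\omega'\le-\kappa$.
Together with $m_0\le\rs+\delta$, this gives
$\omega(\rs)-\omega(m_0)\le C\delta-\kappa(\rs-m_0)$.
We may use the same $\kappa$ here as in Lemma~\ref{lem:edge}. Since $d=x+\rs-m_0$,
\[
B(e_1)\le-\kappa xd+C\delta(x+d)\le d\,(3C\delta-\kappa x).
\]
These constants do not depend on $K$. Choosing $K=\max\{2,3C/\kappa\}$ gives $B(e_1)\le0$.

\medskip\noindent
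\emph{Case ii) $m_1\le\rs+K\delta$.}
Define $\hat e$ by $\nabla I(z_0)\cdot((\hat e,m_1)-z_0)=0$.
The condition on $e_1$ becomes $(e_1-e_0)+\lambda I_e(z_0)(e_1-\hat e)=0$. Therefore
\[
B(e_1)=(1-\theta)B(e_0)+\theta B(\hat e),\qquad
\theta=\frac{\lambda I_e(z_0)}{1+\lambda I_e(z_0)}\in[0,1).
\]
By \eqref{eq:taylor} and Taylor's formula,
\[
B(\hat e)=-\frac{N(z_0)\,d^2}{(\mu_0\mu_1)^\alpha}\int_0^1(1-t)(\mu_0+td)^{\alpha-2}dt,
\qquad
B(e_0)=d^2\int_0^1(1-t)\,I_{mm}(e_0,m_0+td)\,dt .
\]
If $\delta=0$, then $e_0,m_0,m_1\le\rs$, so $G\le G(z_*)\le0$ throughout the second integral.
Both quantities are non-positive, and the claim follows.

Let $\delta>0$, so that $\rs<1$.
Restricting the first integral to $t\le1/2$ shows that $B(\hat e)\le-\kappa d^2$.
For $m$ between $m_0$ and $m_1$, put $\xi(m)=\rs+K\delta-m\ge0$. Then
\[
G(e_0,m)=s(m-\rs)+\alpha(\alpha+1)k(e_0-\rs)\le C\delta-s\,\xi(m).
\]
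Take $\delta_0\le s\rs/(\alpha(\alpha+1)k)$.
Then $G(e_0,m)>0$ forces $m>0$, and hence $\mu>1$. Consequently
\[
I_{mm}(e_0,m)\le(r+1)^{-\alpha-2}G+\max\{G,0\}\le C\delta-\kappa\,\xi(m).
\]
The function $t\mapsto\xi(m_0+td)$ is affine and non-negative, with slope $\pm|d|$.
So $\int_0^1(1-t)\xi\,dt\ge|d|/6$, and $B(e_0)\le d^2(C\delta-\kappa|d|)$.
Finally, $\lambda(1-\theta)=\theta/I_e(z_0)$ and $\lambda\theta\ge\theta^2/I_e(z_0)$. Thus
\[
\lambda B(e_1)\le\frac{\theta d^2}{I_e(z_0)}\big(C\delta-\kappa|d|-\kappa\theta\big).
\]
The right side is positive only if both $|d|$ and $\theta$ are at most $C\delta/\kappa$.
Since $I_e(z_0)\ge k(r+1)^{-\alpha}$, it is at most a constant times $\delta^4$.
\end{proof}

\subsection{Analysis of Algorithm~\ref{alg}}

The function $X+(n+1)Y$ is injective on $\{0,\dots,n\}^2$, with values in $[0,(n+1)^2)$.
So the count vector returned by $\textsc{Min}(\bm u)$ minimizes $\bm u$ over $P$.
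It is also the unique minimizer of the perturbed prices, and hence a vertex.
The first two calls return the same vertex only if $P$ is a point.
Each later call finds a new vertex of $P$ or confirms a side of $P$, and the loop ends with $P'=P$.

The polygon $P$ has $O(n^{2/3})$ vertices \citep{Jarnik26}.
Indeed, its edge vectors are distinct integer vectors with total $\ell_1$ length at most $4n$.
Only $O(n^{2/3})$ of them have length at most $n^{1/3}$, and at most $4n^{2/3}$ are longer.
This bounds the number of calls.

Let $\delta=\max\{0,\rho-\rs\}$, and let $D^*$ attain $\OPT_\rho$.
Suppose $\delta\le\delta_0$, and fix $\lambda\ge0$.
For $h$ in the support of $D^*$, the point $z(h)$ lies in the convex hull of $z(\Hcal')$.
So some $h'\in\Hcal'$ has $\nabla L_\lambda(z(h))\cdot(z(h')-z(h))\le0$.
Applying Lemma~\ref{lem:tangent} and averaging over $D^*$ gives
\[
\min_{h'\in\Hcal'}L_\lambda(z(h'))-\lambda\gamma\le\OPT_\rho+C\delta^4 .
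\]
This holds for every $\lambda\ge0$.
By linear programming duality, the program over $\Hcal'$ is feasible and has value at most
$\OPT_\rho+C\delta^4$.

Suppose $\delta>\delta_0$. Take $h\in\Hcal$ with $I_\alpha(h)\le\gamma$, and take $h'\in\Hcal'$ with
$\nabla I(z(h))\cdot(z(h')-z(h))\le0$. By \eqref{eq:taylor}, $I_\alpha(h')\le\gamma$.
So the program is feasible, and its value is at most $1\le(\delta/\delta_0)^4$.

The program has two constraints besides non-negativity, so a basic solution uses at most two
hypotheses. \qed

\section{Proofs of the Oracle Lower Bounds}\label{app:lower}

\subsection{Hiding a Hypothesis}

Take a sample with distinct feature vectors. Split it into cells $S_1,\dots,S_J$, where $J\le4$
and each cell has a single label.
Identify a hypothesis with the set $E$ of examples it misclassifies, and call
$(|E\cap S_j|)_{j\le J}$ its \emph{type}.
For a set $Z$ of types, let $\Hcal_Z$ consist of all hypotheses with type in $Z$.
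A vector $\bm u\in\mathbb R^J$ \emph{exposes} a type $\bm t$ if
$\bm u\cdot\bm t<\bm u\cdot\bm t'$ for all $\bm t'\in Z$.

\begin{lemma}\label{lem:hide}
Let $\beta>0$ and $Z\ne\emptyset$, and let $\mathcal W$ be a finite list of types outside $Z$.
Suppose that, for all $\bm t\in\mathcal W$, $\bm t'\in Z$ and $j$,
\[
\beta n\le t_j\le|S_j|-\beta n,\qquad |t'_j-t_j|\le\beta n/4 .
\]
Suppose also that no vector exposes more than a fraction $\pi$ of the entries of $\mathcal W$.
Draw $\bm t$ uniformly from $\mathcal W$, draw $E$ uniformly of type $\bm t$, and let
$\Hcal=\Hcal_Z\cup\{E\}$.
There are valid oracles for these classes such that any reduction with $Q$ calls outputs a
distribution on $\Hcal$ that uses $E$ with probability at most
\[
Q\big(\pi+8\exp(-\beta n/8)\big)+2^{-\beta n}.
\]
\end{lemma}

\begin{proof}
Fix an oracle for $\Hcal_Z$. Let the oracle for $\Hcal$ give the same answer unless $E$ is strictly
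cheaper. Fix the coins of the reduction and run it with the oracle for $\Hcal_Z$, for at most $Q$
calls. The queries in this run do not depend on $\bm t$ or $E$.

Consider one such query $\bm w$, and let $u_j$ be a median of the weights in $S_j$.
Call $i\in S_j$ \emph{heavy} if $w_i\ge u_j$ and \emph{light} if $w_i\le u_j$.
Each kind makes up at least half of the cell.
By Hoeffding's inequality for sampling without replacement \citep{Hoeffding63}, a uniform subset
of size $l$ contains fewer than $l/4$ examples of a given kind with probability at most
$\exp(-l/8)$.
So, except with probability $8\exp(-\beta n/8)$, every $E\cap S_j$ has at least $\beta n/4$ heavy
examples and every $S_j\setminus E$ has at least $\beta n/4$ light ones.

In that event, we can turn $E$ into a set of any type $\bm t'\in Z$ by removing heavy examples or
adding light ones in each cell. The cost increases by at most $\bm u\cdot(\bm t'-\bm t)$.
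Thus $E$ is strictly cheaper than all of $\Hcal_Z$ only if $\bm u$ exposes $\bm t$.

By the union bound, the run with the oracle for $\Hcal$ differs from the fixed run with probability
at most $Q(\pi+8\exp(-\beta n/8))$.
The output of the fixed run can be supported on $\Hcal_Z\cup\{E\}$ and use $E$ for at most one $E$.
Each type in $\mathcal W$ contains at least $2^{\beta n}$ sets, which gives the last term.
\end{proof}

If $\mathcal W=(\bm t)$ and $Z=\{\bm t-\bm d,\bm t+\bm d\}$, as in Example~\ref{ex}, then $\pi=0$.
For fixed $\beta$, finding $E$ then needs $2^{\Omega(n)}$ calls.

\subsection{Proof of Theorem~\ref{thm:exp}}

Here $\rs<1$ and $\alpha>0$. Since $I_{mm}(z_*)=0$, the last identity in \eqref{eq:der} gives
$I_m(z_*)<0$. For a small constant $\kappa_1\le1/6$, set
\[
\eta=\kappa_1(\rho-\rs),\qquad \sigma=\eta\min\Big\{1,\frac{s}{4\alpha k(r+1)}\Big\},
\]
and consider the segment
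\begin{equation}\label{eq:segment}
z(t)=(\rs+4\eta+\sigma t,\ \rs+2\eta+t),\qquad |t|\le\eta .
\end{equation}
It lies in the interior of $\Tcal$, its errors are below $\rho$, and $G\ge s\eta$ on it.
So $F(t)=I(z(t))$ satisfies
\[
F''=\mu^{-\alpha-2}(G-2\alpha k\sigma\mu)\ge\tfrac12(r+1)^{-\alpha-2}s\eta .
\]
If $\kappa_1$ is small enough, $F'=I_m+\sigma I_e$ lies between $2I_m(z_*)$ and $I_m(z_*)/2$.
Then $\lambda=-\sigma/F'(0)$ satisfies $\kappa\eta\le\lambda\le C$.
The derivative of $L_\lambda(z(t))$ vanishes at $0$, so
\begin{equation}\label{eq:gap}
L_\lambda(z(t))\ge L_\lambda(z(0))+\kappa\eta^2t^2 .
\end{equation}

At $z(0)$ we have $(p,q)=(\rs+3\eta,\eta)$.
Take a cell of $\lfloor(\rs+4\eta)n\rfloor$ negative examples.
The other examples, at least $2\eta n$ of them, form a cell of positives.
Let $\bm t$ and $\bm d$ be integer roundings of $n(p,q)$ and
$\frac{\eta n}{10}\big(\frac{\sigma+1}2,\frac{\sigma-1}2\big)$.
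For large $n$, Lemma~\ref{lem:hide} applies with $\mathcal W=(\bm t)$, $Z=\{\bm t\pm\bm d\}$,
$\beta=\eta/2$ and $\pi=0$.

Set $\gamma=I_\alpha(E)$, which depends only on $\bm t$. Then $\OPT_\rho\le R_S(E)$.
The types in $Z$ correspond to points within $O(1/n)$ of $z(\pm\eta/10)$.
By \eqref{eq:gap}, for large $n$ every distribution $D$ on $\Hcal_Z$ satisfies
\[
R_S(D)+\lambda I_\alpha(D)\ge R_S(E)+\lambda\gamma+\kappa\eta^4 .
\]
If $\varepsilon<\kappa\eta^4/(1+\lambda)$, every $(\rho,\varepsilon)$-solution must therefore use $E$.
\qed

\subsection{Proof of Theorem~\ref{thm:exact}}

In this proof we use the coordinates $(p,q)$, and constants may depend on $\rho$.
By strict convexity,
$I_q(0,0)=f_\alpha(1-1/r)-f_\alpha(1)+f_\alpha'(1)/r>0$.
Choose $p_0,q_0\in(0,1/4)$ with $p_0+q_0<\rho$ and $I_q(p_0,q_0)>0$, and let $\gamma$ be the GE at
that point. Nearby, $I-\gamma$ has the sign of $q-\chi(p)$ for a smooth function $\chi$.
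We have $\chi'\ne1$, because $I_p+I_q=2I_e>0$.
Take $\Phi$ from Appendix~\ref{app:basic}, based at this point.
Differentiating $\Phi(p,\chi(p))=0$ twice gives $\Phi_q\chi''=-\Phi_{mm}(1-\chi')^2$, so $\chi''>0$.

Take negative and positive cells of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and let
$\beta=\min\{p_0,q_0\}/2$.
Fix an open square around $(p_0,q_0)$, of side at most $\beta/4$, on which the statements above
hold and $p+q<\rho$.
Fix a compact arc of $\chi$ inside the square. Its slopes fill a non-degenerate interval.
Let $M=\lceil n^{1/3}\rceil$.
Since Farey fractions are equidistributed, this interval contains $\Omega(M^2)$ reduced fractions
$i/j$ with $M\le j\le2M$. Any two of them differ by at least $1/(4M^2)$.

For each such fraction, let $Y=\Lambda(X)$ be the tangent of slope $i/j$ to the curve
$Y=n\chi(X/n)$, touching at $X_0$. Since $j^3=O(n)$, there is a constant $C_1$ with
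\[
0\le n\chi(X/n)-\Lambda(X)\le C_1/j\qquad\text{for }|X-X_0|\le3j .
\]
The lines on which $jY-iX$ is an integer are parallel to the tangent and have vertical spacing
$1/j$. Each contains lattice points at horizontal spacing $j$.
So we can choose lattice points $\bm t$, $\bm t_+$ and $\bm t_-$ such that
\begin{align*}
\bm t&:& |X-X_0|&\le j, & -1/j&\le Y-\Lambda(X)<0,\\
\bm t_\pm&:& 2j\le\pm(X-X_0)&\le3j, & C_1/j&<Y-\Lambda(X)\le(C_1+1)/j .
\end{align*}
Put $\bm t$ in $\mathcal W$ and $\bm t_\pm$ in $Z$.
For large $n$ all these points, divided by $n$, lie in the square.
GE is below $\gamma$ on $\mathcal W$ and above $\gamma$ on $Z$.
Hence the benchmark is feasible, and every feasible distribution uses $E$.

The vector $\bm t_\pm-\bm t$ is a positive multiple of $\pm(1,i/j)+(0,\epsilon_\pm)$, where
$0<\epsilon_\pm\le(C_1+2)/M^2$.
If $\bm u$ exposes $\bm t$, then $\pm(u_1+u_2i/j)+u_2\epsilon_\pm>0$ for both signs.
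This forces $u_2>0$ and $|i/j+u_1/u_2|<(C_1+2)/M^2$.
So each vector exposes $O(1)$ entries of $\mathcal W$.
Lemma~\ref{lem:hide} with $\pi=O(n^{-2/3})$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:variants}}

(a) Use four cells of size $n/4$, one for each group and label.
Then $F=V+\zeta I_\alpha$ is a smooth function of the normalized type in $(0,1/4)^4$.
Start with all four coordinates equal to $\rho/8$.
Add $t$ to the false positive coordinate of one group and subtract $t$ from that of the other.
The error and $I_\alpha$ do not change, while
\[
V=\tfrac12\big[f_\alpha(1+2t/r)+f_\alpha(1-2t/r)\big].
\]
At a small negative $t$, we therefore have $F'<0$ and $F''>0$.
At that point, tilt the direction slightly so that the error strictly increases.
The two strict inequalities persist.
For a suitable $\lambda>0$, the function $e+\lambda F$ then has a strict minimum at the midpoint of
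a short segment in the new direction.
Round the midpoint and the half-length to $\bm t$ and $\bm d$, and conclude as in the proof of
Theorem~\ref{thm:exp}.

(b) Near the origin $I_{mm}<0$, because $g>0$.
So there is an interior point of $\Tcal$ with $e<\min\{\rho,1/4\}$ and $I_m\ne0$.
It is the midpoint of a short segment along which $e$ strictly increases and $I$ strictly decreases.
Use two cells of nearly equal size, round to $\bm t$ and $\bm d$ as before, and let
$\gamma=I_\alpha(E)$.
For some $\varepsilon>0$ and all large $n$, one type in $Z$ has GE above $\gamma+\varepsilon$, and
the other has error above $R_S(E)+\varepsilon$.
Thus $E$ is the only acceptable output, and Lemma~\ref{lem:hide} applies with $\pi=0$. \qed

\section{Proof of Theorem~\ref{thm:np}}\label{app:np}

\subsection{When $\rho\le\rs$}

Order the sample points, together with $\bm0$ and $\bm1$, coordinatewise.
The labelings given by $\Hcal$ correspond to the upward closed sets that contain $\bm1$ and omit
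$\bm0$. An upward closed set of minimum weight can be found by one minimum cut computation
\citep{Picard76}, and large weights enforce the conditions on $\bm0$ and $\bm1$.
So the oracle runs in polynomial time, with or without the constant functions.

Run Algorithm~\ref{alg}, replacing each value $I_\alpha(h)$ by a rational number in
$[I_\alpha(h)-\varepsilon,I_\alpha(h)]$.
This does not increase the optimum, and the output violates the constraint by at most
$\varepsilon$. Theorem~\ref{thm:upper} gives the claim.

\subsection{When $\rho>\rs$}

Perturb the segment \eqref{eq:segment} so that $z(0)=(e_0,m_0)$ and $\sigma$ are rational, and
redefine $\lambda=-\sigma/F'(0)$.
For a small perturbation, the segment is still interior, its errors are below $\rho$, $F'<0$, and
\begin{equation}\label{eq:gap2}
L_\lambda(z(t))\ge L_\lambda(z(0))+\kappa't^2\qquad(|t|\le\eta)
\end{equation}
for a constant $\kappa'>0$. Let $(p_0,q_0)$ correspond to $z(0)$, and write
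$\sigma=(a_0-a_1)/(a_0+a_1)$ with positive integers $a_0,a_1$.

We reduce from \textsc{Clique}, using the vertex--edge order familiar from the partially ordered
knapsack problem \citep{Johnson83}.
Let the graph have $\nu\ge3$ vertices, and let the desired clique size be $j<\nu$.
Represent a vertex by the point of $\{0,1\}^\nu$ whose only zero is at that vertex, with weight
$\nu^2$. Represent an edge by the point whose only zeros are at its endpoints, with weight $1$.

Let $W\le\nu^3+\nu^2$ be the total weight, $W(h)$ the weight accepted by $h$, and
$W^*=j\nu^2+\binom j2<W$.
A monotone $h$ that accepts an edge also accepts its endpoints, and there are fewer than $\nu^2$
edges. So some $h\in\Hcal$ has $W(h)=W^*$ if and only if the graph has a clique of size $j$.

Let $n=M(\nu^3+\nu^2)$, where $M$ is a large even constant such that $Mp_0$ and $Mq_0$ are integers.
Build the sample as follows.
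\begin{itemize}
\item For each unit of weight of a point, put $a_0$ negative and $a_1$ positive examples there.
\item Put $np_0-a_0W^*$ negative examples at $\bm1$.
\item Put $nq_0-a_1(W-W^*)$ positive examples at $\bm0$.
\item Fill the sample up to size $n$ with positive examples at $\bm1$.
\end{itemize}
All these numbers are non-negative for large $M$. Counting mistakes shows that every $h\in\Hcal$ has
\[
z(h)=z(t),\qquad t=(a_0+a_1)\,\frac{W(h)-W^*}{n},\qquad |t|\le\frac{a_0+a_1}M\le\eta .
\]
Take a rational $\gamma\in[F(0),F(0)+n^{-3}]$ and $\varepsilon=n^{-3}$.
The benchmark is feasible, because a hypothesis with $W(h)=W$ has $t>0$.

If there is a clique, every $(\rho,\varepsilon)$-solution has error at most $e_0+n^{-3}$.
If there is none, then $|t|\ge1/n$ for all $h$.
By \eqref{eq:gap2}, every $(\rho,\varepsilon)$-solution then has error at least
$e_0+\kappa'n^{-2}-2\lambda n^{-3}$, which exceeds $e_0+n^{-3}$ for large $M$.
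So the error of a solution decides \textsc{Clique}.

Finally, suppose $\rs<1/2$ and allow the two constant functions.
Choose $\eta$ so small that $L_\lambda(z(0))<1/2$.
This is possible because $e_0\to\rs$ and $\lambda\to0$ as $\eta\to0$.
In the last step of the construction, use positives at $\bm1$ and negatives at $\bm0$ so that each
label occurs $n/2$ times. This is possible for large $M$ because $p_0,q_0<1/2$.
The non-constant hypotheses are unaffected.
Both constants have $L_\lambda\ge1/2\ge L_\lambda(z(0))+\kappa'n^{-2}$ for large $M$, so the same
argument applies. \qed

\end{document}
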